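# THE NUMBER OF WORKING SET CHANGES NEEDED FOR DETERMINISTIC CONSTRAINT IDENTIFICATION IN INEQUALITY CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A working set method should eventually use the active set of a KKT point (exact identification), or at least sets between the strong active set and the active set (weak identification). This paper determines how often a deterministic method must change its working set, in the worst case, to guarantee this. The problems have $m$ constraints, satisfy the linear independence constraint qualification, and come with known bounds on the level set and on the first and second derivatives. Evaluations and arithmetic are free. For smooth convex problems, the optimal number of changes for exact identification is $2^{\Theta(\sqrt m)}$. It is exactly $m(m+1)/2$ if, in addition, the constraints are affine. For nonconvex problems, weak identification needs exactly $\mathrm{td}(Q_m)-1=\Theta(2^m/\sqrt m)$ changes, where $\mathrm{td}(Q_m)$ is the tree-depth of the hypercube, and exact identification needs $\Theta(2^m)$. If all KKT points are known to be quasi-regular, both tasks need exactly $m$ changes.

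*Mathematics subject classification:* 90C30, 90C60, 65K10.
*Key words:* Constraint identification, Working set, QP-free method, Lower bound, Tree-depth.

## 1. Introduction

We study the identification of active constraints in the problem

$$\min\ f(x)\qquad\text{subject to}\qquad c(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are of class $C^2$. Write $\mathcal F$ for the feasible set, $I=\{1,\dots,m\}$, and $I_0(x)$ for the set of constraints active at $x$. The strong active set of a KKT point $x^*$ with multiplier $\lambda^*$ is $I_0^+(x^*)=\{i\mid\lambda_i^*>0\}$.

QP-free methods, which go back to Panier, Tits and Herskovits [1], replace quadratic subproblems by linear systems. In their reduced form, these systems involve only the constraints in a working set $I_k$, and one wants this set to settle without much zigzagging. Burke and Moré [2] proved finite identification under a nondegeneracy condition. Facchinei, Fischer and Kanzow [3] used error bounds to dispense with strict complementarity, and Wright [4] identified the strongly active constraints when multipliers are not unique. Zhou, He and Wang [5] built a QP-free method on a variant of the technique of [3] and distinguished two levels of identification. Without any second order condition, they obtain

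$$I_0^+(x^*)\subseteq I_k\subseteq I_0(x^*) \tag{1.2}$$

along subsequences converging to a KKT point $x^*$. After adding quasi-regularity and a Dennis–Moré condition, they obtain

$$I_k=I_0(x^*). \tag{1.3}$$

Later work bounds the time to identification for particular methods. See Nutini, Schmidt and Hare [6] and, for degenerate problems, Díaz, Izquierdo Lehmann, Lu and Yang [7]. These bounds depend on growth constants and margins of the individual problem.

In the opposite direction, Disser and Mosis [8] and Bach, Disser, Huiberts and Mosis [9] gave explicit nonconvex problems on which the classical active set method takes exponentially many steps under every pivot rule. Their arguments rely on the local moves of that method. Llewellyn, Tovey and Trick [10] bounded the number of evaluations needed for local search on a graph. None of these results covers a method that may evaluate the data anywhere, for as long as it likes, before changing its working set. To our knowledge, the number of changes needed by such methods has not been determined.

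In this paper we determine it for deterministic methods, under Assumptions A1 and A2 of Section 2. The optimal worst-case numbers of changes are as follows.

| Class of problems | Weak identification (1.2) | Exact identification (1.3) |
|---|---|---|
| All KKT points quasi-regular | $m$ | $m$ |
| Convex, affine constraints | $m$ | $m(m+1)/2$ |
| Convex | $m$ | $2^{\Theta(\sqrt m)}$ |
| General | $\mathrm{td}(Q_m)-1=\Theta(2^m/\sqrt m)$ | $\Theta(2^m)$ |

These results limit how far the two statements of [5] can be improved.

(a) A deterministic method that guarantees (1.2) without a second order condition makes exponentially many changes on some problem with $m$ bounds and $m+2$ variables.

(b) If quasi-regularity is dropped from (1.3), superpolynomially many changes are needed even for convex problems. The hard feasible set is a product of $m$ discs and a line.

(c) The changes can always be forced on a problem with a unique KKT point, strict complementarity and a positive definite Lagrangian Hessian. A method thus pays on regular problems for its guarantee on degenerate ones.

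The matching upper bounds use exhaustive search. They show that the lower bounds are sharp and are not meant for computation.

Several ideas come from elsewhere. Counting revisions of a guess that must be right in the limit is the mind change complexity of inductive inference [11]. Shrinking convex or connected solution sets are used in computable analysis [12, 13]. Resisting oracles are classical [14], and so is the smooth maximum of convex functions (see [15]). The vertex deletion game of Section 5 is of the same kind as the separation game of [10].

Section 2 gives the model and the simpler algorithms. Section 3 shows how to construct hard problems. Sections 4 and 5 treat convex and nonconvex problems, and Section 6 concludes.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a unit coordinate vector, and $2^J$ is the family of subsets of $J$. The set of points within distance $\rho$ of $K$ is $K_\rho$. The hypercube $Q_m$ has vertex set $2^I$, and two sets are adjacent if they differ in one index. The tree-depth [16] of a nonempty connected set $\mathcal V$ of vertices of a graph is

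$$\mathrm{td}(\mathcal V)=1+\min_{W\in\mathcal V}\ \max\{\mathrm{td}(\mathcal V')\mid \mathcal V'\text{ is a component of }\mathcal V\setminus\{W\}\}, \tag{1.4}$$

where an empty maximum is $0$.

## 2. Algorithms

A method receives $n$, $m$, a feasible point $x^0$ and a number $M$. The following assumptions are always in force.

**Assumption A1.** The set $\{x\in\mathcal F\mid f(x)\le f(x^0)\}$ lies in the interior of $B=[-M,M]^n$. On $B$, the gradients and Hessians of $f$ and of the $c_i$ have norm at most $M$.

**Assumption A2.** The gradients of the active constraints are linearly independent at each feasible point.

At step $k=1,2,\dots$, a *method* names a working set $I_k$ and a point of $R^n$. It then receives the values and all existing derivatives of $f$ and $c$ at that point. Its choices are deterministic functions of the input and of earlier answers. An iteration with several evaluations counts as several steps, and a method that stops at a KKT point is taken to name its active set from then on. A *change* is a step with $I_{k+1}\ne I_k$.

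A set $W$ is *admissible* at a KKT point $x^*$ if $I_0^+(x^*)\subseteq W\subseteq I_0(x^*)$, and *exact* there if $W=I_0(x^*)$. It is admissible, or exact, if it is so at some KKT point. A method is *weakly identifying* on a class if, on each problem of the class, $I_k$ is admissible for all large $k$. It is *exactly identifying* if $I_k$ is exact for all large $k$. Let $N_w$ and $N_e$ be the least worst-case numbers of changes of such methods, for fixed $m$ and arbitrary $n$ and $M$.

We consider four classes:

- $\mathcal P$ consists of all problems satisfying A1 and A2;
- $\mathcal P_c$ consists of those with convex $f$ and $c_i$;
- $\mathcal P_a$ consists of those with convex $f$ and affine $c_i$;
- $\mathcal P_q$ consists of those whose KKT points are all quasi-regular.

Here $x^*$ is *quasi-regular* [3, 5] if, for each $W$ admissible at $x^*$, the system $\nabla f+\nabla c_W\lambda_W=0$, $c_W=0$ has a nonsingular Jacobian at $(x^*,\lambda_W^*)$. By A2, a nearby KKT point solves one of these systems with a nearby multiplier. Hence quasi-regular KKT points are isolated.

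Call $S\subseteq B$ *testable* if $S=\{x\in B\mid h(x,y)=0\text{ for some }y\in Z\}$. Here $Z$ is a known compact box, and $h\ge0$ has a known Lipschitz constant and can be computed from finitely many values and gradients of the data. Testable sets are compact. The *test* of $S$ evaluates $h$ on finer and finer grids. It stops when the least value exceeds the Lipschitz constant times the covering radius. Thus the test stops if and only if $S=\emptyset$. Countably many tests can be interleaved without changing the working set.

**Lemma 2.1.** *The set $X_W$ of KKT points in $B$ at which $W$ is admissible is testable. Testability is preserved by adding a nonstrict inequality on $f$ or on some $c_i$, by intersecting with a known compact set, and by forming averages $\frac1p(S_1+\dots+S_p)$.*

*Proof.* By A2, a point $x\in B$ lies in $X_W$ if and only if $c(x)\le0$, $c_W(x)=0$ and $\mu_0\nabla f(x)+\sum_{i\in W}\mu_i\nabla c_i(x)=0$ for some $\mu\ge0$ whose entries sum to $1$. In each case, take for $h$ the sum of the violations. For an average, regard the $p$ points as auxiliary variables. □

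**Algorithm 2.1.** *Interleave the tests of all $X_W$. Let $\mathcal V_k$ be the family of sets $W$ whose tests have not stopped before step $k$. Choose $I_k$ by one of the following rules.*

*(R1) Take the intersection of all members of $\mathcal V_k$.*

*(R2) Take the intersection of the members of $\mathcal V_k$ of largest cardinality.*

*(R3) Take a member of $\mathcal V_k$ of largest cardinality, and keep it until its test stops.*

**Proposition 2.2.** $N_w(\mathcal P_c)\le m$, $\ N_e(\mathcal P_a)\le m(m+1)/2$, *and* $N_e(\mathcal P)\le2^m-1$.

*Proof.* The families $\mathcal V_k$ decrease and eventually equal $\mathcal V=\{W\mid X_W\ne\emptyset\}$, which is nonempty. Members of $\mathcal V$ of largest cardinality are exact. So (R3) gives the third bound.

In a convex problem satisfying A2, all solutions have the same multiplier. Its support is admissible and is the intersection of $\mathcal V$. Under (R1) the working set only grows, which gives the first bound.

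In $\mathcal P_a$, an average of solutions is a solution whose active set is the intersection of theirs. Hence (R2) is exactly identifying. While the largest cardinality equals $r<m$, the working set only grows and takes at most $r+1$ values. For $r=m$ it takes one value. So there are at most $\sum_{r<m}(r+1)=m(m+1)/2$ changes. □

A *trap* is a finite union $U$ of open rational boxes, with $\bar U\subseteq B$, that contains a rational feasible point $y$ such that $f>f(y)$ on $\mathcal F\cap\partial U$. The set $K(U)$ of minimizers of $f$ on $\mathcal F\cap\bar U$ then lies in $U$, so it consists of KKT points. A family $\mathcal V\subseteq2^I$ is *certified* if some trap satisfies $X_W\cap\bar U=\emptyset$ for all $W\notin\mathcal V$. There are countably many pairs $(U,y)$, so interleaved tests recognize any certified family in finite time.

**Lemma 2.3.** *Let $K$ be the set of global minimizers, or let $K=K(U)$ for a trap $U$. Let $K'\subseteq K$ be nonempty, with $K'$ and $K\setminus K'$ compact. Then every neighborhood of $K'$ contains the closure of a trap. In particular, $2^I$ is certified.*

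*Proof.* Cover $K'$ by a finite union $U'$ of small open rational boxes. Choose them so that $\bar U'$ misses $K\setminus K'$ and lies in the given neighborhood and in $B$ (respectively $U$). On the compact set $\mathcal F\cap\partial U'$, the function $f$ exceeds its value on $K$. By A2, rational strictly feasible points are dense in $\mathcal F$. One close enough to $K'$ serves as $y$. □

**Algorithm 2.2.**

*(S.0) Set $\mathcal V=2^I$, regarded as a set of vertices of $Q_m$.*

*(S.1) Take as working set a $W$ attaining the minimum in (1.4).*

*(S.2) Search for a certified component of $\mathcal V\setminus\{W\}$. If one is found, call it $\mathcal V$ and go to (S.1).*

**Proposition 2.4.** $N_w(\mathcal P)\le\mathrm{td}(Q_m)-1$ *and* $N_e(\mathcal P_q)\le m$.

*Proof.* Each change in Algorithm 2.2 lowers $\mathrm{td}(\mathcal V)$. It remains to show that the search succeeds if $W$ is not admissible. Let $U$ certify $\mathcal V$. For each component $\mathcal V'$ of $\mathcal V\setminus\{W\}$, put $Y(\mathcal V')=\bar U\cap\bigcup_{V\in\mathcal V'}X_V$. These compact sets cover the KKT points in $\bar U$. They are disjoint, because the sets admissible at one point form a subcube, which is connected. Choose $\mathcal V'$ with $K'=K(U)\cap Y(\mathcal V')\ne\emptyset$. Lemma 2.3 gives a trap inside $U$ whose closure misses the other sets $Y(\cdot)$. This trap certifies $\mathcal V'$.

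For $\mathcal P_q$, start with $W=I$. Pass to a proper subset $W'$ whenever $2^{W'}$ is found to be certified. This makes at most $m$ changes. Let $U$ certify $2^W$ for the final $W$, and let $x^*\in K(U)$. Then $I_0(x^*)\subseteq W$. Since $x^*$ is an isolated KKT point, Lemma 2.3 shows that $2^{I_0(x^*)}$ is certified. Hence $W=I_0(x^*)$. □

## 3. Construction of Hard Problems

We use one unconstrained variable $t$ to keep the method from ever evaluating the data at a solution. The solution set can then be altered unnoticed. A *procedure* is any deterministic rule that chooses evaluation points from the values and derivatives seen so far.

**Lemma 3.1.** *Let $\theta\in R$ and $\rho>0$. For each procedure there is $\psi\in C^\infty(R)$, with $1\le\psi''\le3$ and $\psi(t)=(t-\theta)^2$ for $|t-\theta|\ge\rho$, whose minimizer the procedure never evaluates.*

*Proof.* Start with $\psi_0=(t-\theta)^2$ and $J_0=[\theta-\rho,\theta+\rho]$. Suppose that the minimizer of $\psi_{j-1}$ is interior to a compact interval $J_{j-1}$ that misses $t_1,\dots,t_{j-1}$. Let $t_j$ be the $j$-th point chosen on $\psi_{j-1}$.

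Choose a smooth $\beta_j$, supported in the interior of $J_{j-1}$, with $C^{j+1}$ norm at most $2^{-j}$, such that $\psi_j=\psi_{j-1}+\beta_j$ has $\psi_j'(t_j)\ne0$. The derivative is unchanged at the ends of $J_{j-1}$, so the minimizer stays inside. Let $J_j\subseteq J_{j-1}$ be a compact interval that misses $t_j$ and has this minimizer in its interior.

The limit $\psi$ is smooth, satisfies $1\le\psi''\le3$, and equals $\psi_j$ outside $J_j$. So the procedure chooses $t_1,t_2,\dots$ on $\psi$, and $\psi'(t_j)\ne0$ for all $j$. □

Fix a convex $\sigma\in C^\infty(R)$ that vanishes exactly on $(-\infty,-1]$, with $\sigma(a)=a$ for $a\ge1$ and $\sigma''\le1$. It is obtained by integrating an even bump function twice, and $0\le\sigma'\le1$. Every nonempty polytope $K=\{w\mid a_l^Tw\le b_l\text{ for all }l\}$ is the set of minimizers of the smooth convex function $p_K(w)=\sum_l\sigma(a_l^Tw-b_l-1)$, whose Hessian is bounded.

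**Lemma 3.2.** *Let $g(w,t)$ be convex and $C^\infty$, with $\|\nabla^2g\|\le\Lambda$ and $\Lambda\ge1$. Suppose that its minimizers form a nonempty compact set $K\times\{\theta\}$ that misses a closed set $Y$. Then there is $\rho>0$ such that $\Omega=K_\rho\times[\theta-\rho,\theta+\rho]$ misses $Y$ and the following holds. For every procedure, and every convex $C^\infty$ function $p(w)$ whose minimizers form a nonempty set $K'\subseteq K_\rho$, there is a convex $C^\infty$ function $\tilde g\ge g$ such that:*

*(i) $\tilde g=g$ near $Y$, and $\|\nabla^2\tilde g\|\le27\Lambda$;*

*(ii) near $\Omega$, $\tilde g=\mathrm{const}+\varepsilon(p(w)+\psi(t))$ with $\varepsilon>0$ and $\psi''\ge1$;*

*(iii) the minimizers of $\tilde g$ form a set $K'\times\{\tilde\theta\}\subseteq\Omega$, and the procedure applied to $\tilde g$ never evaluates a point with $t=\tilde\theta$.*

*Proof.* We may assume $\min g=0$. The level sets of $g$ are compact. Choose $\eta>0$ such that $D=\{g\le6\eta\}$ misses $Y$, and $\rho$ such that $g<\eta/2$ on $\Omega$. Let $h=p+\psi$, where $\psi$ is any function of the form in Lemma 3.1. There is $\varepsilon>0$, independent of $\psi$, such that on $D$

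$$\varepsilon|h|\le\eta/2,\qquad\varepsilon^2\|\nabla h\|^2\le\eta,\qquad\varepsilon\|\nabla^2h\|\le1.$$

Put $\tilde g=g+\eta\,\sigma\big(2+(\varepsilon h-g)/\eta\big)$ on $D$ and $\tilde g=g$ elsewhere. Then $\tilde g=g$ where $g\ge4\eta$, and $\tilde g=2\eta+\varepsilon h$ where $g\le\eta/2$. So $\tilde g$ is smooth and (ii) holds. On $D$,

$$\nabla^2\tilde g=(1-\sigma')\nabla^2g+\sigma'\varepsilon\nabla^2h+\eta^{-1}\sigma''\,(\varepsilon\nabla h-\nabla g)(\varepsilon\nabla h-\nabla g)^T.$$

This matrix is positive semidefinite. Since $\|\nabla g\|^2\le2\Lambda g\le12\Lambda\eta$, its norm is at most $\Lambda+2(1+12\Lambda)\le27\Lambda$. This proves (i).

Let $\tilde\theta$ minimize $\psi$. The convex set of minimizers of $\tilde g$ meets the open set $\{g<\eta/2\}$ in the compact set $K'\times\{\tilde\theta\}$, and therefore equals it. Finally, the derivatives of $\tilde g$ at $(w,t)$ are determined by those of $\psi$ at $t$. A procedure for $\tilde g$ is thus a procedure for $\psi$, and Lemma 3.1 gives (iii). □

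We insert such functions $g$ into three families of problems, all of which satisfy A2:

$$\min\ g(w,t)\quad\text{subject to}\quad w\ge0,\qquad w\in R^m; \tag{3.1}$$

$$\min\ g(w,t)\quad\text{subject to}\quad\|w_i\|^2\le1\ \ (i\in I),\qquad w\in(R^2)^m; \tag{3.2}$$

$$\min\ \tfrac12\|y-u(w)\|^2+v(w)^Ty+g(w,t)\quad\text{subject to}\quad y\ge0,\qquad y\in R^m,\ w\in R. \tag{3.3}$$

In (3.3), $u_i=\sigma(-z_i-1)$ and $v_i=\sigma(z_i-1)$. Here $z:R\to[-1,1]^m$ is a fixed smooth map which, near each integer, is constant with entries $\pm1$.

A *position* is a nonempty polytope $K$ of feasible values of $w$. In (3.3) we require it to be an interval with integer ends. Let $g$ have the set of minimizers $K\times\{\theta\}$. In (3.1) and (3.2), this is the set of KKT points.

In (3.3), the KKT conditions in $y$ give $y=u(w)$ with multiplier $v(w)$. The $w$-derivative of the first two terms is then $v'(w)^Tu(w)$. It is zero, because $v_i$ vanishes near any point where $u_i>0$. So the KKT points are $(u(w),w,\theta)$ with $w\in K$, and at such a point

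$$I_0^+=\{i\mid z_i(w)>0\},\qquad I_0=\{i\mid z_i(w)\ge0\}. \tag{3.4}$$

Fix one family, and let *correct* mean either admissible or exact. Which sets are correct depends only on $K$. Every position is *$0$-resistant*. A position $K$ is *$r$-resistant* if, for every correct $W$ and every $\rho>0$, there is an $(r-1)$-resistant position $K'\subseteq K_\rho$ for which $W$ is not correct.

Call a problem *regular* if it has exactly one KKT point, with strict complementarity and a positive definite Lagrangian Hessian there.

**Lemma 3.3.** *Suppose that a family has an $r$-resistant position. If the working sets of a method are eventually correct on every problem of the family, then the method makes at least $r$ changes on some regular problem of the family.*

*Proof.* Let $K^0$ be the position. Put $\bar g=p_{K^0}(w)+t^2$, and let $O$ be an open ball containing its minimizers. Fix a strictly feasible $x^0$ whose $(w,t)$ part lies outside $\bar O$. We shall apply Lemma 3.2 exactly $r+2$ times, always including the complement of $O$ in $Y$. Every resulting function is at least $\bar g$, equals $\bar g$ outside $O$, and has Hessian norm at most $27^{r+2}\sup\|\nabla^2\bar g\|$. So A1 holds with a single $M$, which we fix in advance. The method is now a procedure for $g$.

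The first application, with $p=p_{K^0}$, gives a function $g_0$. Suppose that $g_j$ has an $(r-j)$-resistant position $K^j$ and that the method never evaluates its minimizers. Choose a step $k_j$, later than $k_{j-1}$ if $j>0$, at which $I_{k_j}$ is correct for $K^j$. Add the $(w,t)$ parts of the first $k_j$ evaluation points to $Y$, and take $\rho$ from Lemma 3.2.

If $j<r$, choose an $(r-j-1)$-resistant $K^{j+1}\subseteq K^j_\rho$ for which $I_{k_j}$ is not correct, and obtain $g_{j+1}$ from $p=p_{K^{j+1}}$. The first $k_j$ steps are unaffected, and $I_{k_{j+1}}\ne I_{k_j}$.

If $j=r$, use $p=\|w-w^*\|^2$ with $w^*\in K^r_\rho$. Take $w^*$ strictly feasible in (3.1) and (3.2), and an integer in (3.3). By Lemma 3.2(ii), the resulting problem is regular. On it the method still names $I_{k_0},\dots,I_{k_r}$. □

**Theorem 3.4.** *For deterministic methods under A1 and A2,*

$$N_w(\mathcal P_q)=N_e(\mathcal P_q)=N_w(\mathcal P_a)=N_w(\mathcal P_c)=m.$$

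*Proof.* By Propositions 2.2 and 2.4, it suffices to force $m$ changes from a method that is weakly identifying on $\mathcal P_a\cap\mathcal P_q$. Use the constraints $w\ge0$, and handle $x^0$, $M$ and $Y$ as in Lemma 3.3. We maintain a convex objective $f$ with a KKT point $(w^*,\theta)$ and multiplier $\lambda$, such that $\nabla^2f(w^*,\theta)$ is positive definite and the method never evaluates a point with $t=\theta$. Such a problem lies in $\mathcal P_a\cap\mathcal P_q$. Lemma 3.2 with $g=\|w\|^2+t^2$ and $p=\|w\|^2$ starts the construction with $w^*=\lambda=0$.

Wait until the working set $W$ is admissible, and choose $i$ with $w_i^*=\lambda_i=0$. Apply Lemma 3.2 to $g=f-\lambda^Tw$, and take $\tilde g+\lambda^Tw$ as the new objective.

- If $i\in W$, use $p=\|w-w^*-\rho e_i\|^2$. The new KKT point is $(w^*+\rho e_i,\tilde\theta)$, with multiplier $\lambda$.
- If $i\notin W$, use $p=\|w-w^*+\rho e_i\|^2$. The new KKT point is $(w^*,\tilde\theta)$, with multiplier $\lambda+2\varepsilon\rho e_i$.

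In both cases $W$ ceases to be admissible. This can be done once for each index, and the last problem is regular. □

## 4. Convex Problems

In this section, correct means exact. We first settle affine constraints.

**Theorem 4.1.** *For deterministic methods under A1 and A2, $N_e(\mathcal P_a)=m(m+1)/2$.*

*Proof.* We show by induction on $r$ that, in (3.1), a single point $w$ with $r$ zero entries is $r(r+1)/2$-resistant. The case $w=0$, Lemma 3.3 and Proposition 2.2 then give the result.

Let $Z$ be the zero set of $w$, with $|Z|=r\ge1$, and let $\rho>0$. For nonempty $V\subseteq Z$, let $K^V$ be the convex hull of $\{w+\rho e_i\mid i\in V\}$. Its exact sets are the sets $Z\setminus S$ with $\emptyset\ne S\subseteq V$. If $|V|\ge2$, deleting an index of $S$ from $V$ makes $Z\setminus S$ inexact. If $|V|=1$, then $K^V$ is a point with $r-1$ zero entries. Hence $K^V$ is $(|V|-1+r(r-1)/2)$-resistant. The only exact set for $w$ is $Z$, and it is not exact for $K^Z$. So $w$ is $(r+r(r-1)/2)$-resistant. □

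A curved constraint can be active at two solutions and inactive between them. To exploit this, we describe positions of (3.2) combinatorially.

A *pattern* is a nonempty finite set $P$ with a symmetric and transitive relation $\sim_i$ for each $i\in I$. The relations need not be reflexive. The pattern is *on $J$* if $\sim_i$ is empty for $i\notin J$. The *active set* of a nonempty $V\subseteq P$ is $\{i\mid p\sim_iq\text{ for all }p,q\in V\}$. Let $P_J$ be the one-element pattern with active set $J$.

A pattern $P'$ *refines* $P$ if there is a map $\pi:P'\to P$ such that $p\sim_iq$ implies $\pi p\sim_i\pi q$. Every pattern is $0$-resistant. A pattern is *$r$-resistant* if, for each $W\subseteq I$, it has an $(r-1)$-resistant refinement in which no subset has active set $W$. Refinement is transitive, so a pattern with an $r$-resistant refinement is itself $r$-resistant. Every pattern on $J$ refines $P_J$, and its refinements are on $J$.

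**Lemma 4.2.** *If $|J|=j(j+1)/2$, then $P_J$ is $(2^j-1)$-resistant.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, write $J$ as a disjoint union $C\cup D$ with $|D|=j$, and put $r=2^{j-1}-1$. By induction, $P_C$ is $r$-resistant. We use the indices in $D$ to play the game on $C$ twice.

For a pattern $P$ on $C$ and a nonempty family $\mathcal A\subseteq2^D$, define a pattern $P*\mathcal A$ on $J$ with elements $(p,A)\in P\times\mathcal A$ as follows.

- For $i\in C$: $(p,A)\sim_i(q,A')$ if $p\sim_iq$ or $(p,A)=(q,A')$.
- For $i\in D$: $(p,A)\sim_i(q,A')$ if $(p,A)=(q,A')$ and $i\in A$.

The single element $(p,A)$ has active set $C\cup A$. A subset with at least two elements has the same active set as its projection to $P$. If $P'$ refines $P$ and $\mathcal A'\subseteq\mathcal A$, then $P'*\mathcal A'$ refines $P*\mathcal A$ through $(p,A)\mapsto(\pi p,A)$.

We claim that $P*\mathcal A$ is $(s+r+1)$-resistant whenever $P$ is $s$-resistant and $|\mathcal A|\ge s+2$. Let $W$ be given.

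If $s=0$, choose $A\in\mathcal A$ with $C\cup A\ne W$. Then $P_{C\cup A}$ refines $P*\mathcal A$ and avoids $W$. It is $r$-resistant because $P_C$ refines it.

If $s>0$, choose an $(s-1)$-resistant refinement $P'$ of $P$ that avoids $W$, and put $\mathcal A'=\mathcal A\setminus\{W\cap D\}$. Then $P'*\mathcal A'$ avoids $W$, and it is $(s+r)$-resistant by induction on $s$. The claim follows.

Since $2^j\ge r+2$, the refinement $P_C*2^D$ of $P_J$ is $(2r+1)$-resistant, and $2r+1=2^j-1$. □

**Lemma 4.3.** $N_e(\mathcal P_c)\ge2^{\sqrt{2m}-3/2}-1$.

*Proof.* A *realization* of $P$ assigns to each $p\in P$ a feasible $w(p)$ of (3.2), such that $p\sim_iq$ if and only if $w_i(p)=w_i(q)$ and this point lies on the unit circle. The disc is strictly convex. Hence a convex combination of $\{w(p)\mid p\in V\}$ with positive weights has the active set of $V$. So the exact sets for the convex hull of a realization are the active sets of the pattern.

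Let $P'$ refine a realized pattern $P$. Then $P'$ has a realization with each $w'(p)$ arbitrarily close to $w(\pi p)$. Indeed, $p\mapsto w_i(\pi p)$ maps each class of $\sim_i$ in $P'$ to one point of the circle. Give the classes distinct points of the circle close to these images. Give each $p$ with $p\not\sim_ip$ an interior point of the disc close to $w_i(\pi p)$.

By induction on $r$, the convex hull of a realization of an $r$-resistant pattern is an $r$-resistant position. Take the largest $j$ with $j(j+1)/2\le m$, so that $j>\sqrt{2m}-3/2$, and apply Lemmas 4.2 and 3.3. □

We now show that the exponent $\sqrt m$ cannot be raised. Fix a problem in $\mathcal P_c$. A *piece* is a testable set $S$ of solutions, possibly empty, together with a *label* $A\subseteq I$ such that $I_0(x)\subseteq A$ for all $x\in S$. Labels may be enlarged. A *system* is a finite collection of pieces, and its *kernel* is the intersection of its labels.

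Each operation below either finishes, or runs forever with an exact working set. Its *cost* is the number of times it selects a working set. To *clear* a system is to prove all its pieces empty. For a family $\mathcal L$, let $T(\mathcal L)$ be the least worst-case cost of clearing systems whose labels are subsets of members of $\mathcal L$, with $T(\emptyset)=0$. Clearing cannot finish on a system that contains a solution, so in that case it identifies an exact set.

**Lemma 4.4.** *The following operations can be performed.*

*(i) Splitting a label $A$, at cost $1$. Each piece labeled $A$ is replaced by pieces labeled $A\setminus\{i\}$, $i\in A$, with the same union. If $A=\emptyset$, the piece is proved empty and removed.*

*(ii) Pruning by a family $\mathcal M$, at cost at most $T(\mathcal M)$. Pieces proved empty are removed, until none is left or the kernel is contained in no member of $\mathcal M$.*

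*Proof.* (i) Select $A$ as working set. For each piece $S$ labeled $A$, interleave the tests of $\{x\in S\mid c_i(x)\ge-\delta\text{ for all }i\in A\}$ for $\delta=1,\frac12,\frac13,\dots$. If none stops, compactness gives $x\in S$ with $I_0(x)=A$, so $A$ is exact. If the test for $\delta$ stops, then $S$ is the union of the pieces $\{x\in S\mid c_i(x)\le-\delta\}$, $i\in A$.

(ii) By convexity, the average of a nonempty subcollection of pieces is a piece, labeled by the kernel of that subcollection. Form these averages for all subcollections whose kernel lies in a member of $\mathcal M$, and clear them. If this finishes, each such subcollection contains an empty piece. Interleave the tests of the original pieces, removing those proved empty, until each such subcollection has lost a member. The remaining system is not one of these subcollections. □

Fix $\Delta=2^\kappa$ with an integer $\kappa\ge0$. Let $F_j$ be the maximum of $T(\mathcal L_0)$ over families $\mathcal L_0$ of at most $8^\Delta$ sets, each of size at most $j\Delta$. Then $F_0\le1$.

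In the next two lemmas, fix $j\ge1$ and such a family $\mathcal L_0$, and put $s=j\Delta$. For $l\ge1$, let $\mathcal M_l$ consist of all subsets of members of $\mathcal L_0$ that have size at most $s-l\Delta$. Thus $\mathcal M_l=\emptyset$ for $l>j$.

**Lemma 4.5.** *For $1\le l\le j$,*

$$T(\mathcal M_l)\le\sum_{\nu=l}^{j}(2\nu+5)\,F_{j-\max\{l,\nu-1\}}.$$

*Proof.* We prune repeatedly. Let $\mathcal L\subseteq\mathcal M_l$ be the current nonempty family of labels and $C$ the kernel. Define the *level* $\nu=\lfloor(s-|C|)/\Delta\rfloor$. It lies between $l$ and $j$, and pruning never increases it. Each label lies between $C$ and a member of $\mathcal L_0$, so

$$|\mathcal L|\le8^\Delta2^{s-|C|}\le2^{(\nu+4)\Delta}. \tag{4.1}$$

Put $\xi=1/(\nu+1)$. Let $\mathcal M$ consist of the sets $C'\supseteq C$ with $|C'\setminus C|\le\xi\Delta$ that are contained in at least $2^{-\Delta}|\mathcal L|$ members of $\mathcal L$. A label has at most $(\nu+1)\Delta$ indices outside $C$. The number of members of $\mathcal M$ that it contains is therefore at most

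$$\sum_{d\le\xi\Delta}\binom{(\nu+1)\Delta}{d}\le\xi^{-\xi\Delta}(1+\xi)^{(\nu+1)\Delta}\le\mathrm e^{(1/\mathrm e+1)\Delta}\le4^\Delta.$$

Double counting gives $|\mathcal M|\le8^\Delta$. Members of $\mathcal M$ have size at most $s-l\Delta$, and also at most $s-(\nu-1)\Delta$. So pruning by $\mathcal M$ costs at most $F_{j-\max\{l,\nu-1\}}$.

After this pruning, either no piece is left or the new kernel is not in $\mathcal M$. Hence the kernel gains more than $\xi\Delta$ indices, or fewer than $2^{-\Delta}|\mathcal L|$ labels remain. At level $\nu$, the first outcome occurs at most $\nu+1$ times. By (4.1), the second occurs at most $\nu+4$ times. Summing over the levels gives the bound. □

**Lemma 4.6.** $\displaystyle T(\mathcal L_0)\le\Delta\,176^\Delta+T(\mathcal M_1)+\sum_{l=1}^{\kappa}2^{l-1}T(\mathcal M_l)$.

*Proof.* Enlarge the labels to members of $\mathcal L_0$. Define operations $G_\kappa,\dots,G_0$ recursively.

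- $G_\kappa$ splits every label that has the largest size present at the start of the call.
- $G_{l-1}$ performs $G_l$, prunes by $\mathcal M_l$, and performs $G_l$ again.

Thus $G_l$ calls $G_\kappa$ exactly $h_l=\Delta/2^l$ times. Each label leaving $G_l$ arises from an entering label by deleting at most $h_l$ indices. Each call of $G_\kappa$ lowers the largest label size, unless no piece remains. So after $G_0$ all labels are in $\mathcal M_1$, and the system can be cleared at cost $T(\mathcal M_1)$. During $G_0$, pruning by $\mathcal M_l$ occurs $2^{l-1}$ times. It remains to count the splittings.

Suppose that $G_{l-1}$ is entered with $q$ distinct labels. After its pruning, all surviving labels contain a common set of more than $s-l\Delta$ indices. An entering label with surviving descendants contains this set and has fewer than $l\Delta$ other indices. It therefore has at most

$$b_l=\sum_{d\le h_l}\binom{l\Delta}{d}\le\Big(\frac{\mathrm e\,l\Delta}{h_l}\Big)^{h_l}\le\big(\mathrm e\,2^{2l-1}\big)^{\Delta/2^l}$$

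surviving descendants. So both calls of $G_l$ are entered with at most $qb_l$ labels. Since $\sum_{l\ge1}(2l-1)2^{-l}=3$, we have $\prod_lb_l\le(8\mathrm e)^\Delta\le22^\Delta$. Each of the $\Delta$ calls of $G_\kappa$ thus costs at most $8^\Delta22^\Delta=176^\Delta$. □

**Theorem 4.7.** *For deterministic methods under A1 and A2,*

$$2^{\sqrt{2m}-3/2}-1\le N_e(\mathcal P_c)\le2^{28\sqrt m}.$$

*The changes in the lower bound can be forced on a regular problem of the form (3.2).*

*Proof.* Lemma 4.3 and its proof give the lower bound and the last statement. For the upper bound, put $a=3\Delta\,176^\Delta$. We show by induction that $F_j\le a\,64^j$. For $1\le l\le j$, Lemma 4.5 and the induction hypothesis give

$$T(\mathcal M_l)\le a\,64^{j-l}\Big(2l+5+\sum_{d\ge0}(2l+7+2d)64^{-d}\Big)\le17\,l\,a\,64^{j-l}.$$

Lemma 4.6 then gives

$$F_j\le\frac a3+17a\,64^j\Big(\frac1{64}+\sum_{l\ge1}l\,2^{l-1}64^{-l}\Big)\le\frac a3+0.55\,a\,64^j\le a\,64^j.$$

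Choose $\Delta$ with $\sqrt m/2<\Delta\le\sqrt m$, and let $j=\lceil m/\Delta\rceil\le3\sqrt m$. Then $T(\{I\})\le528^\Delta64^j\le2^{28\sqrt m}$. Apply the clearing operation to the sets $X_W$, all labeled $I$. One of them is nonempty, so the operation never finishes and its last working set is exact. □

## 5. Nonconvex Problems

Let $\Gamma_m$ be the graph on $2^I$ in which two distinct sets are adjacent if one contains the other.

**Lemma 5.1.** $N_w(\mathcal P)\ge\mathrm{td}(Q_m)-1$ *and* $N_e(\mathcal P)\ge\mathrm{td}(\Gamma_m)-1$.

*Proof.* Use the graph $Q_m$ if correct means admissible, and $\Gamma_m$ if it means exact. For each nonempty connected $\mathcal V\subseteq2^I$, construct a finite walk $\omega(\mathcal V)$ in $\mathcal V$ that contains $\omega(\mathcal V')$ as a consecutive block for every nonempty connected $\mathcal V'\subsetneq\mathcal V$. This is done by induction on $|\mathcal V|$, joining the smaller walks by paths in $\mathcal V$.

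Let $\omega(2^I)=(W_1,\dots,W_q)$. Let $z^l$ have entry $1$ on $W_l$ and $-1$ elsewhere. Take a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. In (3.3), use

$$z(w)=(1-\chi(w-l))\,z^l+\chi(w-l)\,z^{l+1},\qquad w\in[l,l+1],$$

extended by constants outside $[1,q]$. On $[l,l+1]$, the entries that change sign vanish simultaneously. By (3.4), the pair $(I_0^+,I_0)$ there is one of

$$(W_l,W_l),\qquad(W_{l+1},W_{l+1}),\qquad(W_l\cap W_{l+1},\,W_l\cup W_{l+1}).$$

For either graph, only $W_l$ and $W_{l+1}$ can be correct at these points. Hence, if a position $K$ carries a block $\omega(\mathcal V)$, all sets correct for $K$ lie in $\mathcal V$.

We claim that such a $K$ is $r$-resistant whenever $\mathrm{td}(\mathcal V)>r$. Let $r\ge1$ and $W\in\mathcal V$. By (1.4), some component $\mathcal V'$ of $\mathcal V\setminus\{W\}$ has $\mathrm{td}(\mathcal V')>r-1$. A subinterval of $K$ carrying $\omega(\mathcal V')$ is $(r-1)$-resistant by induction, and $W$ is not correct for it. Now apply Lemma 3.3 to $K=[1,q]$. □

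**Lemma 5.2.** $\mathrm{td}(Q_m)=\Theta(2^m/\sqrt m)$ *and* $\mathrm{td}(\Gamma_m)\ge2^{m-2}$.

*Proof.* Tree-depth is at least treewidth [16], and the treewidth of $Q_m$ is $\Theta(2^m/\sqrt m)$ [17].

For the upper bound, take disjoint blocks $D_l\subseteq I$ of sizes $d_l=\lfloor m/2^l\rfloor\ge m/2^{l+1}$, for $1\le l\le\lfloor\log_2m\rfloor$. At stage $l$, delete from the current component all $W$ with $|W\cap D_l|=\lfloor d_l/2\rfloor$. Each remaining component lies on one side of this layer, and each side contains at most half of the subsets of $D_l$. So stage $l$ deletes at most $2^{m-l+1}/\sqrt{d_l}$ vertices, and a final component has at most $2^{m+1}/m$ vertices. The sum is less than $9\cdot2^m/\sqrt m$.

For $\Gamma_m$, we may assume $m\ge2$. Delete a family $\mathcal S$ with $|\mathcal S|<2^{m-2}$, and suppose that no component has more than $2^{m-1}$ vertices. Then some union $\mathcal A$ of components has between $2^{m-2}$ and $2^{m-1}$ vertices, and the union $\mathcal B$ of the others has more than $2^{m-2}$. For $A\in\mathcal A$ and $A'\in\mathcal B$, both $A\cup A'$ and $A\cap A'$ lie in $\mathcal S$, since otherwise they would connect $A$ to $A'$. Daykin's inequality [18] states that $|\mathcal A||\mathcal B|$ is at most the number of these unions times the number of these intersections. Thus $|\mathcal A||\mathcal B|\le|\mathcal S|^2$, a contradiction.

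So a component with more than half of all vertices survives any $2^{m-2}-1$ successive deletions. These components are nested, and (1.4) gives the bound. □

Propositions 2.2 and 2.4 and Lemmas 3.3, 5.1 and 5.2 now yield the following.

**Theorem 5.3.** *For deterministic methods under A1 and A2,*

$$N_w(\mathcal P)=\mathrm{td}(Q_m)-1=\Theta(2^m/\sqrt m),\qquad2^{m-2}-1\le N_e(\mathcal P)\le2^m-1.$$

*The changes in the lower bounds can be forced on regular problems with $m$ bounds and $m+2$ variables.*

**Remarks.** Suppose that a method has bounded iterates, that their accumulation points are KKT points, and that (1.2) holds eventually along each convergent subsequence. By compactness, such a method is weakly identifying. These are the properties stated in [5, Theorem 3.11, (3.13), (3.21)], for instance with the identity as Hessian approximation. So no deterministic modification of that algorithm can keep them and avoid the first bound of Theorem 5.3.

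Determinism is essential. In Algorithm 2.1, order $2^I$ uniformly at random and use the first member of $\mathcal V_k$. When one of $\nu$ remaining sets is eliminated, it is the current one with probability $1/\nu$. This gives weak identification with at most $m\ln2$ expected changes. Applying the same rule to the members of largest cardinality gives exact identification with $O(m^2)$ expected changes.

## 6. Conclusions

We have determined how many working set changes a deterministic method needs under linear independence and known bounds on the data. Quasi-regularity keeps this number at $m$. Without it, weak identification is exponentially expensive for nonconvex problems. Exact identification costs $2^{\Theta(\sqrt m)}$ changes even for convex problems, against $m(m+1)/2$ when the constraints are affine.

The bounds concern the whole run of a method. The hard objectives depend on the method and may contain very small scales, so we make no claim about the changes made before a prescribed accuracy is reached. The constant in the exponent of Theorem 4.7 and the exact value of $N_e(\mathcal P)$ remain open.
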